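\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\newcommand\bR{\mathbb{R}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\cE{\mathcal{E}}
\newcommand\sP{\mathsf{P}}
\newcommand\fS{\mathfrak{S}}
\newcommand\fz{\mathfrak{z}}
\newcommand\eps{\varepsilon}
\newcommand\oA{\mathrm{A}}
\def\dd{\mathrm{d}}
\def\mm{\mathrm{m}}

\begin{document}

\title[Small balls for the infinite-dimensional OU process]{Small Ball
Probabilities for the Infinite-Dimensional Ornstein-Uhlenbeck Process:
Uniform Norms, an Airy Correction, and Exact Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $u$ solve a diagonalizable stochastic parabolic equation of order
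$2r\mm$ in dimension $\dd$, with additive space-time white noise and zero
initial condition. Lototsky studied the logarithmic small ball asymptotics of
$u$ in $L_2((0,T);H^{-\gamma})$, $\gamma>\dd/2-r\mm$. We find the logarithmic
asymptotics in $L_q((0,T);H^{-\gamma})$ for all $1\le q\le\infty$. With
normalized time measure, the constant is strictly increasing in $q$ if
$\gamma>\dd$ and independent of $q$ if $\gamma\le\dd$. When $3r\mm>\dd$ and
$\dd/4-r\mm/2<\gamma\le\dd$, we also find the lower-order term that separates
$q=\infty$ from $q=2$. It has a phase transition at $\gamma=\dd/3$, at and
below which it involves the first zero of the Airy function. For $q=2$, assuming
the standard heat trace expansion, we obtain the asymptotics of the probability
itself.
\end{abstract}

\maketitle

\section{Introduction}

An $n$-dimensional standard Brownian motion $\boldsymbol{w}$ is more likely to be
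small on average than to be small at all times. As $\eps\to0$,
\begin{align*}
\ln\bP\left(\frac1T\int_0^T|\boldsymbol{w}(t)|^2dt\le\eps\right)
&\sim-\frac{n^2}{8}\,\frac{T}{\eps},\\
\ln\bP\left(\sup_{t\le T}|\boldsymbol{w}(t)|^2\le\eps\right)
&\sim-\frac{j_n^2}{2}\,\frac{T}{\eps},
\end{align*}
where $j_n$ is the first positive zero of the Bessel function $J_{n/2-1}$;
cf.\ \cite{LiShao}. In high dimension the two constants are relatively close:
\begin{equation}\label{Bessel}
\frac{j_n^2}{2}-\frac{n^2}{8}\sim 2^{-5/3}\,\fz\,n^{4/3},\quad n\to\infty,
\end{equation}
where $-\fz=-2.338\ldots$ is the first zero of the Airy function $\mathrm{Ai}$
\cite{Olver}.

An infinite-dimensional counterpart of $\boldsymbol{w}$ is the solution of
\begin{equation}\label{PE}
\dot u(t)+\oA^ru(t)=\dot W(t),\quad 0<t\le T,\quad u(0)=0.
\end{equation}
Here $r>0$, $\dot W$ is space-time white noise, and $\oA$ is a positive
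self-adjoint elliptic operator of order $2\mm$ on a bounded domain or closed
manifold $G$ of dimension $\dd$, with eigenvalues obeying Weyl's law. Let
$\|\cdot\|_{-\gamma}$ be the norm in the Sobolev space $H^{-\gamma}$ generated by
$\oA$. For $\gamma>\dd/2-r\mm$ and $1\le q\le\infty$, put
$$
\sP_q(\eps)=\bP\left(\Big(\frac1T\int_0^T\|u(t)\|_{-\gamma}^q\,dt\Big)^{2/q}
\le\eps\right),
$$
with the supremum over $[0,T]$ when $q=\infty$. The main theorem of
Lototsky \cite{Lot} concerns the leading term of $\ln\sP_2(\eps)$ and identifies
a phase transition at $\gamma=\dd$.

Other work on small balls for stochastic partial differential equations deals
with pointwise norms. Martin \cite{Martin} treated the wave equation. For the
heat equation, bounds on the logarithm of the probability in the space-time
supremum norm are in \cite{AJM,Chen,HuLee}, and bounds in H\"older seminorms are in
\cite{FJK}. A small ball constant at one spatial point, over shrinking time
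intervals, is in \cite{KKM}. Exact asymptotics in Hilbert norms are surveyed in
\cite{NP}. For the norms considered here, we know of no result on \eqref{PE} that goes beyond
\cite{Lot}.

This paper improves the theorem of \cite{Lot} in three ways.

First, for every $1\le q\le\infty$,
$$
-\frac1T\ln\sP_q(\eps)\sim
\begin{cases}
\Lambda_q\,\eps^{-1},&\text{if }\gamma>\dd,\\
\mathfrak{C}\,\eps^{-1}|\ln\eps|^2,&\text{if }\gamma=\dd,\\
\mathfrak{C}\,\eps^{-\varpi},&\text{if }\dd/2-r\mm<\gamma<\dd.
\end{cases}
$$
The variational constant $\Lambda_q$ is strictly increasing in $q$, whereas
$\mathfrak{C}$ and $\varpi$ are explicit and do not depend on $q$
(Theorem \ref{th:first}).

Second, if the heat trace of $\oA$ has the usual expansion, we find
$\sP_2(\eps)$ up to a factor $1+o(1)$ (Theorem \ref{th:exact}).

Third, if $3r\mm>\dd$ and $\dd/4-r\mm/2<\gamma\le\dd$, we find the asymptotics of
$\ln(\sP_2/\sP_\infty)$, which is the analogue of \eqref{Bessel}
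(Theorem \ref{th:second}). A new transition appears at $\gamma=\dd/3$. For
example, for $u_t=u_{xx}+\dot W$ on $[0,\pi]$ with zero boundary and initial conditions,
\begin{equation}\label{example}
\begin{split}
-\frac1T\ln\bP\left(\sup_{t\le T}\int_0^\pi u^2(t,x)\,dx\le\eps\right)
&=\frac{27C_0^4}{512}\,\eps^{-3}\\
&\quad+\frac{\fz+o(1)}{2^{1/3}}\Big(\frac{3C_0}{4}\Big)^{8/3}\eps^{-7/3},
\end{split}
\end{equation}
where $C_0=\Gamma(1/4)^2/(6\sqrt\pi)$. The first and third results persist when
a nonlinear drift, bounded in $L_2(G)$, is added to \eqref{PE}
(Corollary \ref{cor:drift}).

For $q\ne2$ there is no product formula for the Laplace transform. We estimate
instead the bottom of the spectrum of a Feynman-Kac operator, uniformly in the
number of modes. This link between small deviations and eigenvalues goes back to
Kac and to Donsker and Varadhan \cite{DV}; see also \cite{deA}. The Airy term
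comes from a boundary layer of the kind described in one dimension by Ferrari and
Spohn \cite{FS}. For $q=2$ we start from the product formula used in \cite{Lot}
and apply the Mellin transform, as Fill and Torcaso \cite{FT} did for the Brownian
sheet.

We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two
positive constants. The letters $c,C$ denote positive constants, and $\zeta_k$
are independent standard Gaussian random variables. For a continuous $y\ge0$ on
$[0,T]$,
$$
[y]_q=\Big(\frac1T\int_0^Ty^{q/2}(t)\,dt\Big)^{2/q},\qquad
[y]_\infty=\sup_{t\le T}y(t).
$$

\section{Background on small ball probabilities}

We use two classical results. The first is de Bruijn's Tauberian theorem
\cite[Theorem 4.12.9]{BGT}. The second is due to Sytaya \cite{Syt}; see
\cite[Section 2]{NP}.

\begin{theorem}\label{th:classical}
Let $\xi\ge0$ be a random variable and $\Phi(p)=\ln\bE e^{-p\xi}$.
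\begin{enumerate}
\item Let $c,\varpi>0$. Then $\ln\bP(\xi\le t)\sim-ct^{-\varpi}$ as $t\to0$ if and
only if $\Phi(p)\sim-\min_{t>0}(ct^{-\varpi}+pt)$ as $p\to\infty$.
\item Let $\xi=\sum_{k\ge1}v_k\zeta_k^2$ with $v_k>0$ and $\sum v_k<\infty$, and let
$\hat p$ minimize $pt+\Phi(p)$. Then
$$
\bP(\xi\le t)\sim\big(2\pi\hat p^2\Phi''(\hat p)\big)^{-1/2}
e^{\hat pt+\Phi(\hat p)},\quad t\to0.
$$
\end{enumerate}
\end{theorem}

We also need a standard local limit theorem.

\begin{lemma}\label{lm:LLT}
Let $\xi=\sum v_k\zeta_k^2$ be as in (2), with density $\rho$ and variance
$s^2=2\sum v_k^2$. If $\sup_kv_k\le\eta s$, then
$\sup_y|s\rho(\bE\xi+sy)-(2\pi)^{-1/2}e^{-y^2/2}|$ is bounded by a function of
$\eta$ that tends to zero with $\eta$.
\end{lemma}

\begin{proof}
As $\eta\to0$, the characteristic function of $(\xi-\bE\xi)/s$ tends to
$e^{-t^2/2}$ by Lyapunov's theorem. By concavity of the logarithm, for
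$\eta\le1/4$ its modulus is
$$
\prod_k(1+4t^2v_k^2/s^2)^{-1/4}\le(1+4\eta^2t^2)^{-1/(8\eta^2)}\le(1+t^2/4)^{-2}.
$$
Fourier inversion and dominated convergence complete the proof.
\end{proof}

Now fix positive numbers $a_k,b_k$, $k\le n$, and independent standard Brownian
motions $w_k$. Let
\begin{equation}\label{OU}
du_k=-b_ku_k\,dt+dw_k,\quad u_k(0)=0,\qquad Y_n(x)=\sum_{k\le n}a_kx_k^2 .
\end{equation}
We also write $Y_n$ for the process $Y_n(u_1(t),\ldots,u_n(t))$. The invariant
measure and the Dirichlet form are
$$
\mu=\bigotimes_k\mathcal{N}\big(0,1/(2b_k)\big),\qquad
\cE(f)=\frac12\int|\nabla f|^2d\mu .
$$
All test functions below are smooth and compactly supported.

Three identities follow by integration by parts. If $F$ is $f$ times the square
root of the density of $\mu$, then
\begin{equation}\label{flat}
\cE(f)=\frac12\int|\nabla F|^2dx+\frac12\int\sum_k(b_k^2x_k^2-b_k)F^2dx.
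\end{equation}
Next, let $A_k^2=b_k^2+2c_k>0$, $A_k>0$, $\nu=\bigotimes_k\mathcal{N}(0,1/(2A_k))$, and
$\psi=(d\nu/d\mu)^{1/2}$. For $f=\psi g$ we have the ground state identity
\begin{equation}\label{GS}
\cE(f)+\int\sum_kc_kx_k^2\,f^2d\mu
=\frac12\sum_k(A_k-b_k)\int g^2d\nu+\frac12\int|\nabla g|^2d\nu .
\end{equation}
Finally, if $\chi_j$ are finitely many smooth functions with $\sum\chi_j^2=1$, we
have the IMS localization formula \cite[Section 3.1]{CFKS}
\begin{equation}\label{IMS}
\cE(f)=\sum_j\cE(\chi_jf)-\frac12\int\sum_j|\nabla\chi_j|^2f^2d\mu .
\end{equation}

Let $U$ be either $\lambda Y_n^{q/2}$, with $\lambda>0$ and $1\le q<\infty$, or the
{\tt hard wall} at level $\eps$, equal to $0$ on $\{Y_n<\eps\}$ and to $+\infty$
elsewhere. Put $\mathcal{Z}(U)=\bE\exp(-\int_0^TU(u(t))dt)$. For the hard wall,
$\mathcal{Z}(U)=\bP([Y_n]_\infty\le\eps)$, because every boundary point of the
ellipsoid is regular. Call $f$ admissible if it is supported in $\{U<\infty\}$ and
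$\int f^2d\mu=1$. Let $e(U)$ be the infimum of $\cE(f)+\int Uf^2d\mu$ over
admissible $f$.

\begin{proposition}\label{prop:FK}
For every $t_0\in(0,T)$ and every admissible $f$,
\begin{align}
\label{FKup}
\ln\mathcal{Z}(U)&\le-(T-t_0)\,e(U)-\frac14\sum_k\ln(1-e^{-4b_kt_0}),\\
\label{FKlow}
\ln\mathcal{Z}(U)&\ge-T\Big(\cE(f)+\int Uf^2d\mu\Big)-2\ln\sup|f|.
\end{align}
\end{proposition}

\begin{proof}
The Feynman-Kac semigroup $P_t$ is self-adjoint and positivity preserving on
$L_2(\mu)$, with norm $e^{-te(U)}$. The density of $u(t_0)$ with respect to $\mu$
has $L_2(\mu)$ norm $\prod_k(1-e^{-4b_kt_0})^{-1/4}$. Discarding $U$ on $[0,t_0]$
and applying the Cauchy-Schwarz inequality gives \eqref{FKup}.

The stationary version of \eqref{OU} is the sum of $u$ and an independent process.
The functional $\int_0^TU$ is even and convex. Anderson's inequality
\cite{And} therefore gives
$$
\mathcal{Z}(U)\ge(1,P_T1)_\mu\ge(f,P_Tf)_\mu/\sup|f|^2.
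$$
Jensen's inequality for the spectral measure of $f$ now gives \eqref{FKlow}.
\end{proof}

As an application, we recover the finite-dimensional asymptotics. For $F$ on
$\bR^n$ with $\int F^2dx=1$, let $[Y_n]_{q,F}$ be the $L_{q/2}(F^2dx)$ quasi-norm of
$Y_n$. Define
\begin{equation}\label{Lambda}
\Lambda_{q,n}=\inf_F\ [Y_n]_{q,F}\cdot\frac12\int|\nabla F|^2dx .
\end{equation}
The product is invariant under dilations of $F$. Thus $\Lambda_{\infty,n}$ is the
principal Dirichlet eigenvalue of $-\frac12\Delta$ in $\{Y_n<1\}$. Also
$\Lambda_{2,n}=\frac18(\sum_{k\le n}\sqrt{a_k})^2$, because the ground state
energy of $-\frac12\Delta+Y_n$ is
$2\sqrt{\Lambda_{2,n}}=\frac12\sum\sqrt{2a_k}$.

\begin{proposition}\label{prop:fd}
For $1\le q\le\infty$, we have $\Lambda_{q,n}>0$ and
$$
\ln\bP([Y_n]_q\le\eps)\sim-T\Lambda_{q,n}/\eps,\quad\eps\to0.
$$
\end{proposition}

\begin{proof}
Let $J$ be an interval. Every section of $\{Y_n\in J\}$ in the direction of $x_1$ has
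length at most $2\sqrt{|J|/a_1}$, and $\sup_{x_1}F^2\le\int|F\partial_1F|dx_1$.
Hence
\begin{equation}\label{atoms}
\int_{\{Y_n\in J\}}F^2dx\le2\sqrt{|J|/a_1}\,\Big(\int|\nabla F|^2dx\Big)^{1/2}.
\end{equation}
If $[Y_n]_{q,F}=1$, the left side is at least $1/2$ for $J=[0,4]$. So
$\Lambda_{q,n}>0$.

Let $h\to0$. Take $U=h^{-1-q/2}Y_n^{q/2}$ if $q<\infty$, and the hard wall at level
$h$ if $q=\infty$. Substitute $F(x)=h^{-n/4}F_0(x/\sqrt h)$ in \eqref{flat}. The
last term there is always at least $-\frac12\sum b_k$. For fixed $F_0$ it is
bounded, and $\sup|f|=O(h^{-n/4})$. Proposition \ref{prop:FK}, with $t_0$
arbitrarily small, gives
$$
\lim_{h\to0}\frac{-h\ln\mathcal{Z}(U)}{T}=
\begin{cases}
\min_{y>0}(\Lambda_{q,n}/y+y^{q/2}),&q<\infty,\\
\Lambda_{\infty,n},&q=\infty.
\end{cases}
$$
For $q<\infty$, apply Theorem \ref{th:classical}(1) to $\xi=\int_0^TY_n^{q/2}dt$.
\end{proof}

\section{Diagonalizable Stochastic Parabolic Equation}

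Let $0<\lambda_1\le\lambda_2\le\ldots$ be the eigenvalues of $\oA$, with orthonormal
eigenfunctions $\varphi_k$. Our standing assumptions are
\begin{equation}\label{Weyl}
\lambda_k\sim\fS k^{2\mm/\dd},\quad k\to\infty,\qquad\gamma>\frac{\dd}{2}-r\mm .
\end{equation}
Put
$$
a_k=\lambda_k^{-\gamma/\mm},\quad b_k=\lambda_k^r,\quad
\theta=\frac{2\gamma}{\dd},\quad\kappa=\frac{2r\mm}{\dd}.
$$
Then $a_k\asymp k^{-\theta}$, $b_k\asymp k^\kappa$, and $\theta+\kappa>1$.
As in \cite{Lot}, the solution of \eqref{PE} is $u=\sum u_k\varphi_k$, with $u_k$
from \eqref{OU}, and
$$
Y(t):=\|u(t)\|_{-\gamma}^2=\sum_{k\ge1}a_ku_k^2(t),\qquad
\sP_q(\eps)=\bP([Y]_q\le\eps).
$$
We write $Y_{>n}=Y-Y_n$. On each time interval of length $1/b_k$, the maximum of
$\sqrt{b_k}|u_k|$ has a Gaussian tail with universal constants. A union bound
gives $\bE[u_k^2]_\infty\le Cb_k^{-1}\ln(2+b_k)$. So $Y$ is continuous, and
\begin{equation}\label{tail}
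\bE[Y_{>n}]_\infty\le Cn^{1-\theta-\kappa}\ln n,\quad n\ge2.
\end{equation}

For $p>0$ define
$$
A_k=\sqrt{b_k^2+2pa_k},\qquad E(p)=\frac12\sum_{k\ge1}(A_k-b_k),\qquad
N=p^{1/(2\kappa+\theta)},
$$
and let $E_n(p)$ be the $n$th partial sum of $E(p)$. The number $N$ is the
effective dimension: $A_k\asymp\sqrt{pa_k}$ for $k\le N$, and $A_k\asymp b_k$ for
$k\ge N$. Unless stated otherwise, $\nu$ and $\psi$ are those of \eqref{GS} with
$c_k=pa_k$. By integral comparison, for $p\ge1$ and any finite set of modes,
\begin{equation}\label{psi}
2\ln\sup\psi\le\frac14\sum_{k\ge1}\ln\Big(1+\frac{2pa_k}{b_k^2}\Big)\le CN.
\end{equation}

Let
$$
\tau=\max\Big(\frac12,\frac{2r\mm+\dd}{4r\mm+2\gamma}\Big),\qquad
\varpi=\frac{\tau}{1-\tau},
$$
and, for $\gamma<\dd$,
$$
C_\gamma=\frac{\dd}{2r\mm+\dd}\,
\frac{\Gamma(1-\tau)\Gamma(\tau-\frac12)}{2\sqrt\pi}.
$$
As $p\to\infty$,
\begin{equation}\label{E}
E(p)\sim
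\begin{cases}
2^{-1/2}\big(\sum_k\sqrt{a_k}\big)\,p^{1/2},&\gamma>\dd,\\[2pt]
2^{-3/2}\fS^{-\dd/(2\mm)}\frac{\dd}{\dd+2r\mm}\,p^{1/2}\ln p,&\gamma=\dd,\\[2pt]
2^{\tau-1}\fS^{-\dd/(2\mm)}C_\gamma\,p^\tau,&\gamma<\dd.
\end{cases}
\end{equation}
These relations appear in \cite{Lot}, and they need only \eqref{Weyl}. The first
is dominated convergence. The second follows from
$E(p)=\frac12\sum_{k\le N}\sqrt{2pa_k}+O(\sqrt p)$. For the third, $E(p)$ is a
Riemann sum in the variable $k/N$, and the limit is a Beta integral.

For small $\eps$ let $p=p(\eps)$ be the solution of $E'(p)=\eps$, and put
$$
I(\eps)=\max_{p'>0}\big(E(p')-p'\eps\big)=E(p)-p\eps .
$$
The function $E$ is concave and regularly varying with index $\tau$. Hence
$pE'(p)\sim\tau E(p)$, the function $I$ is regularly varying with index $-\varpi$, and
\begin{equation}\label{orders}
\varpi I(\eps)\sim p\eps\asymp
\begin{cases}
N^{1+\kappa}\ln N,&\gamma=\dd,\\
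N^{1+\kappa},&\gamma<\dd.
\end{cases}
\end{equation}
Solving $E'(p)=\eps$ asymptotically gives
\begin{equation}\label{I}
I(\eps)\sim
\begin{cases}
\frac18\big(\sum_k\sqrt{a_k}\big)^2\eps^{-1},&\gamma>\dd,\\[3pt]
\frac18\fS^{-\dd/\mm}\big(\frac{\dd}{\dd+2r\mm}\big)^2\eps^{-1}|\ln\eps|^2,
&\gamma=\dd,\\[3pt]
\frac12\big((1-\tau)\fS^{-\dd/(2\mm)}C_\gamma\big)^{1/(1-\tau)}
\varpi^\varpi\eps^{-\varpi},&\gamma<\dd.
\end{cases}
\end{equation}

\subsection{Logarithmic asymptotics for every exponent}

\begin{theorem}\label{th:first}
Assume \eqref{Weyl}, and let $1\le q\le\infty$ and $\eps\to0$.
\begin{enumerate}
\item If $\gamma\le\dd$, then $\ln\sP_q(\eps)\sim-TI(\eps)$.
\item If $\gamma>\dd$, then $\ln\sP_q(\eps)\sim-T\Lambda_q/\eps$, where
$\Lambda_q=\lim_n\Lambda_{q,n}$. The constant $\Lambda_q$ is strictly increasing
in $q$, and
$$
\Lambda_2=\frac18\Big(\sum_k\sqrt{a_k}\Big)^2,\qquad
\Lambda_\infty\le\pi^2\Lambda_2 .
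$$
\end{enumerate}
\end{theorem}

The case $q=2$, with $\eps/T$ in place of $\eps$, is the main theorem of
\cite{Lot}, apart from one constant. For $\gamma=\dd$, the arXiv version of
\cite{Lot} has $1/32$ where \eqref{I} has $1/8$. The missing factor $4$ comes from
$\ln p\sim2|\ln\eps|$ in the Tauberian step.

\begin{proof}
(1) Since $\sP_\infty\le\sP_q\le\sP_1$, it is enough to bound $\sP_\infty$ from
below and $\sP_1$ from above. Fix $\eta>0$ with $|\theta|\eta<2$. Put
$n=\lceil N^{1+\eta}\rceil$ and $a_*=\max_{k\le n}a_k$. By \eqref{orders},
$\eps\ge cN^{1-\theta-\kappa}$, and $p\eps^2$ has order $N^{2-\theta}$, or
$\ln^2N$ when $\theta=2$. With \eqref{tail}, this gives
\begin{equation}\label{trunc}
\bE[Y_{>n}]_\infty=o(\eps),\qquad\sum_{k>n}\frac{a_k}{b_k}=o(\eps),\qquad
a_*=o(p\eps^2).
\end{equation}
Because $|\nabla Y_n|^2\le4a_*Y_n$, every fixed smooth $\chi$ with compactly
supported derivative satisfies
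\begin{equation}\label{cut}
\sup|\nabla\chi(Y_n/\eps)|^2=O(a_*/\eps)=o(I(\eps)).
\end{equation}

{\em Lower bound.} Under $\nu$, the mean of $Y_n$ is $E_n'(p)\sim\eps$. Its
variance is
$$
\sum_{k\le n}\frac{a_k^2}{2A_k^2}\le\eps\max_{k\le n}\frac{a_k}{A_k}
\le\eps\sqrt{\frac{a_*}{2p}}=o(\eps^2).
$$
Fix $\delta\in(0,1)$ and let $g=\chi(Y_n/\eps)$, where $0\le\chi\le1$, $\chi$ is
supported in $(1-\delta,1+\delta)$, and $\chi=1$ near $1$. Then
$\int g^2d\nu\to1$. Let $f$ be $\psi g$, normalized in $L_2(\mu)$. By \eqref{GS} and
\eqref{cut},
$$
\cE(f)\le E(p)-(1-\delta)p\eps+o(I(\eps))=(1+\delta\varpi+o(1))I(\eps).
$$
Apply \eqref{FKlow} to the hard wall at level $(1+\delta)\eps$. By \eqref{psi},
$\ln\sup|f|\le CN=o(I(\eps))$. By \eqref{trunc},
$\bP([Y_{>n}]_\infty\le\delta\eps)\to1$. Independence of $Y_n$ and $Y_{>n}$ gives
$$
\ln\sP_\infty\big((1+2\delta)\eps\big)\ge-T(1+\delta\varpi+o(1))I(\eps).
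$$
Now use the regular variation of $I$ and let $\delta\to0$.

{\em Upper bound.} Fix $z>0$ and let $p'=p(z\eps)\asymp p$. By \eqref{trunc},
$E(p')-E_n(p')\le p'\sum_{k>n}a_k/(2b_k)=o(I(\eps))$. Hence \eqref{GS}, with
$c_k=p'a_k$, shows that every $f$ supported in $\{Y_n\le z\eps\}$ satisfies
\begin{equation}\label{local}
\cE(f)\ge(E_n(p')-p'z\eps)\int f^2d\mu=(z^{-\varpi}+o(1))I(\eps)\int f^2d\mu .
\end{equation}
Take $U=2\varpi I(\eps)(Y_n/\eps)^{1/2}$, and fix $\delta>0$ and $M>1$. Choose a finite
smooth partition $\sum\chi_j^2=1$ of $[0,\infty)$ in which one function is
supported in $[0,1/M]$, one in $[M,\infty)$, and each of the others in an interval
$[z_j/(1+\delta),z_j]$. Apply \eqref{IMS} to the functions $\chi_j(Y_n/\eps)$.
By \eqref{cut} and \eqref{local},
$$
\frac{e(U)}{I(\eps)}\ge\min\Big\{M^\varpi,\ 2\varpi\sqrt M,\
\frac{\min_{z>0}(z^{-\varpi}+2\varpi\sqrt z)}{\sqrt{1+\delta}}\Big\}-o(1).
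$$
The inner minimum equals $1+2\varpi$. Since $\delta$ and $M$ are arbitrary,
$e(U)\ge(1+2\varpi-o(1))I(\eps)$. On the event $[Y]_1\le\eps$ we have
$\int_0^TU\,dt\le2\varpi TI(\eps)$. Therefore \eqref{FKup} gives, for each fixed
$t_0$,
$$
\ln\sP_1(\eps)\le2\varpi TI(\eps)-(T-t_0)(1+2\varpi-o(1))I(\eps)+O(1).
$$
It remains to let $t_0\to0$.

(2) Let $\varrho>0$. The process
$e^{\pi^2t/(8\varrho^2)}\cos(\pi u_k(t)/(2\varrho))$ is a submartingale until
$|u_k|$ reaches $\varrho$. Hence
$\bP(\sup_t|u_k|\le\varrho)\ge e^{-\pi^2T/(8\varrho^2)}$. Use this for each $k>n$,
with $a_k\varrho_k^2=y\sqrt{a_k}/\sum_{j>n}\sqrt{a_j}$, to obtain
\begin{equation}\label{tail2}
\ln\bP([Y_{>n}]_\infty\le y)\ge-\frac{\pi^2T}{8y}\Big(\sum_{k>n}\sqrt{a_k}\Big)^2,
\quad y>0,\ n\ge0.
\end{equation}
By Proposition \ref{prop:fd}, $\Lambda_{q,n}$ is nondecreasing in $n$. By
\eqref{tail2} with $n=0$, it is at most $\pi^2\Lambda_2$. For $0<\delta<1$, the
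triangle inequality and independence give
$$
\bP\big([Y_n]_q\le(1-\delta)^2\eps\big)\,\bP\big([Y_{>n}]_\infty\le\delta^2\eps\big)
\le\sP_q(\eps)\le\bP([Y_n]_q\le\eps).
$$
The asymptotics follow on letting $\eps\to0$, then $n\to\infty$, then $\delta\to0$.

Finally, let $q<q'$. Choose $F_n$ with $[Y_n]_{q',F_n}=1$ and
$\frac12\int|\nabla F_n|^2dx\le\Lambda_{q'}+1/n$. Along a subsequence, the laws of
$Y_n$ under $F_n^2dx$ converge to the law of some $\xi$ with
$\|\xi\|_{L_{q'/2}}\le1$. By \eqref{atoms}, $\xi$ has no atoms, so
$\|\xi\|_{L_{q/2}}<1$. By uniform integrability,
$[Y_n]_{q,F_n}\to\|\xi\|_{L_{q/2}}$. Now \eqref{Lambda} gives
$\Lambda_q\le\|\xi\|_{L_{q/2}}\Lambda_{q'}<\Lambda_{q'}$.
\end{proof}

\subsection{Exact asymptotics in the mean square}

Put $\beta=2r+\gamma/\mm$, so that $2pa_k/b_k^2=2p\lambda_k^{-\beta}$. Define
$$
L(x)=-\frac12\ln\frac{1+(1+x)^{-1/2}}{2},\qquad
S(p)=\sum_{k\ge1}L(2p\lambda_k^{-\beta}).
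$$

\begin{proposition}\label{prop:P2}
Under \eqref{Weyl}, as $\eps\to0$,
$$
\sP_2(\eps)\sim\big(2\pi\tau TI(\eps)\big)^{-1/2}
\exp\min_{p'\ge1}\big(Tp'\eps-TE(p')+S(p')\big).
$$
In particular, $\ln\sP_2(\eps)=-TI(\eps)+O(N)$.
\end{proposition}

\begin{proof}
Let $\Phi(p)=\ln\bE\exp(-p\int_0^TY\,dt)$. We use the formula
$$
\bE\exp\Big(-pa_k\int_0^Tu_k^2dt\Big)
=\Big(\frac{e^{b_kT}}{\cosh(A_kT)+(b_k/A_k)\sinh(A_kT)}\Big)^{1/2};
$$
see \cite[Lemma 17.3]{LS} and \cite{Lot}. It gives
$$
\Phi(p)=-TE(p)+S(p)-\frac12\sum_k\ln\Big(1+\frac{A_k-b_k}{A_k+b_k}e^{-2A_kT}\Big).
$$
The last sum tends to zero as $p\to\infty$, by dominated convergence. Since
$0\le L(x)\le\frac14\ln(1+x)$, \eqref{psi} gives $0\le S(p)\le CN=o(E(p))$. Thus
$-\Phi\sim TE$.

Both $\Phi'$ and $\Phi''$ are monotone. The monotone density theorem
\cite[Section 1.7]{BGT} yields $-\Phi'\sim TE'$ and
$p^2\Phi''(p)\sim\tau(1-\tau)TE(p)$. Apply Theorem \ref{th:classical}(2) with
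$t=T\eps$. Then $\hat p\sim p(\eps)$, and so
$\hat p^2\Phi''(\hat p)\sim\tau TI(\eps)$. Changing $\Phi$ by a term that is
$o(1)$ at infinity changes the minimum by $o(1)$, because the minimizers tend to
infinity. This proves the first statement.

The minimum is at least $-TI(\eps)$, since $S\ge0$. Taking $p'=p(\eps)$ shows that
it is at most $-TI(\eps)+CN$.
\end{proof}

To replace the two infinite series by finitely many terms, we assume the
asymptotic expansion
\begin{equation}\label{heat}
\Theta(t):=\sum_{k\ge1}e^{-t\lambda_k}\simeq\sum_{j\ge0}h_jt^{(j-\dd)/(2\mm)},
\quad t\to0+.
\end{equation}
It holds, for example, for positive elliptic differential operators with smooth
coefficients on closed manifolds, and for the Dirichlet Laplacian in smooth bounded
domains \cite{Gilkey}. Under \eqref{heat}, $Z(z)=\sum_k\lambda_k^{-z}$ is
meromorphic on $\mathbb{C}$, with at most simple poles at the points
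$(\dd-j)/(2\mm)$. Define
\begin{gather*}
M_1(z)=-\frac{\Gamma(-z)\Gamma(z-\frac12)}{2\sqrt\pi},\qquad
M_2(z)=\frac{\Gamma(-z)}{4z}\Big(\frac{\Gamma(z+\frac12)}{\sqrt\pi}-\Gamma(z+1)\Big),\\
\Psi(p)=\sum_{0\le z<1}\operatorname{Res}_z\,(2p)^z
\Big(M_2(z)Z(\beta z)-\frac T2M_1(z)Z(\beta z-r)\Big).
\end{gather*}
The function $\Psi$ is a finite linear combination of powers of $p$ and,
possibly, of $\ln p$ and $p^{1/2}\ln p$.

\begin{theorem}\label{th:exact}
Assume \eqref{Weyl} and \eqref{heat}. Then, as $\eps\to0$,
$$
\sP_2(\eps)\sim\big(2\pi\tau TI(\eps)\big)^{-1/2}
\exp\min_{p'\ge1}\big(Tp'\eps+\Psi(p')\big),
$$
where $I(\eps)$ may be replaced by the right-hand side of \eqref{I}.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:P2}, it is enough to show that
$S(p)-TE(p)=\Psi(p)+o(1)$ as $p\to\infty$.

We first bound $Z$ on vertical lines. Fix $0<\vartheta<\pi/2$. Let $R$ be $\Theta$
minus the terms of \eqref{heat} with exponents less than $M$. Then $R(t)=O(t^M)$ on
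the positive axis. Since $|\Theta(t)|\le\Theta(\Re t)$, we also have
$R(t)=O(|t|^{-\dd/(2\mm)})$ for $|\arg t|\le\vartheta$, $|t|\le1$. The
Phragm\'en-Lindel\"of principle in the variable $\ln t$ gives
$$
R(t)=O\big(|t|^{M-(M+\dd/(2\mm))|\arg t|/\vartheta}\big)
$$
in this sector. As $M$ and $\vartheta$ are arbitrary, \eqref{heat} holds along
every ray in the open right half-plane. Consequently, in
$$
\Gamma(z)Z(z)=e^{\pm i\vartheta z}\int_0^\infty t^{z-1}\Theta(te^{\pm i\vartheta})dt,
$$
the meromorphic continuation of the integral is bounded on the part
$|\Im z|\ge1$ of every vertical strip. By Stirling's formula,
$Z(z)=O(e^{\delta|\Im z|})$ there for every $\delta>0$.

Next, $L'(x)=\big((1+x)^{-1/2}-(1+x)^{-1}\big)/(4x)$. Integration by parts and the
Beta integral give, for $1/2<\Re z<1$,
$$
\int_0^\infty x^{-z-1}(\sqrt{1+x}-1)dx=M_1(z),\qquad
\int_0^\infty x^{-z-1}L(x)dx=M_2(z).
$$
Invert these transforms on a line $\Re z=c\in(\tau,1)$, put
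$x=2p\lambda_k^{-\beta}$, and sum over $k$. The series converge absolutely, and
$$
S(p)-TE(p)=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}(2p)^z
\Big(M_2(z)Z(\beta z)-\frac T2M_1(z)Z(\beta z-r)\Big)dz .
$$
Up to polynomial factors, $M_1$ and $M_2$ decay like $e^{-\pi|\Im z|}$. All poles
are real. We can therefore move the line to $\Re z=-\delta$, with $\delta>0$ so small
that $[-\delta,0)$ contains no pole. The residues sum to $\Psi(p)$, and the remaining
integral is $O(p^{-\delta})$.
\end{proof}

\subsection{The second term in the uniform norm}

Suppose that $\dd/4-r\mm/2<\gamma\le\dd$, that is, $2\theta+\kappa>1$ and
$\theta\le2$. For $p\ge1$ and $n\ge0$, put
$$
v_k=\frac{a_k}{2A_k},\quad y_n=\sum_{k>n}v_k,\quad s_n^2=2\sum_{k>n}v_k^2,\quad
\sigma_n^2=2\sum_{k>n}\frac{a_k^2}{A_k},\quad
\ell_n=\Big(\frac{\sigma_n^2}{2p}\Big)^{1/3}.
$$
Under $\nu$, the variable $Y_{>n}$ has mean $y_n$ and variance $s_n^2$, and
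$|\nabla Y_{>n}|^2$ has mean $\sigma_n^2<\infty$. The number $\ell_n$ will be the
width of a boundary layer. We omit the subscript when $n=0$.

\begin{lemma}\label{lm:Airy}
For every $\delta>0$ there are $\eta,C>0$, independent of $n$ and $p$, with the
following property. If $\ell_n\le\eta s_n$ and $\sup_{k>n}v_k\le\eta s_n$, then
$$
\ln\bP([Y_{>n}]_\infty\le y_n)\ge
-T\big(E(p)-E_n(p)-py_n+(\fz+\delta)p\ell_n\big)-CN-\ln\frac{s_n}{\ell_n}.
$$
\end{lemma}

\begin{proof}
The number $\fz$ is the lowest Dirichlet eigenvalue of $-d^2/dz^2+z$ on
$(0,\infty)$. Choose $\phi\in\mathcal{C}_0^\infty(0,\infty)$ with $\int\phi^2=1$ and
$\int(\phi'^2+z\phi^2)\le\fz+\delta/2$. Put $g=\phi((y_n-Y_{>n})/\ell_n)$.

Let $\rho_*$ be the maximum of the density of $Y_{>n}=\sum_{k>n}v_k\zeta_k^2$ under
$\nu$. Weighting by $\zeta_k^2$ changes the law of $\zeta_k^2$ from $\chi^2_1$ to
$\chi_3^2$. This adds an independent variable to $Y_{>n}$, so
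$\bE\,\zeta_k^2h(Y_{>n})\le\rho_*\int h$ for every $h\ge0$. Since
$|\nabla Y_{>n}|^2=\sum_{k>n}(2a_k^2/A_k)\zeta_k^2$ and
$\sigma_n^2/(2\ell_n^2)=p\ell_n$, we get
$$
\frac12\int|\nabla g|^2d\nu+p\int(y_n-Y_{>n})g^2d\nu
\le p\ell_n\cdot\ell_n\rho_*\int(\phi'^2+z\phi^2)dz.
$$
By Lemma \ref{lm:LLT}, as $\eta\to0$,
$$
\int g^2d\nu\sim\ell_n\rho_*\sim(2\pi)^{-1/2}\ell_n/s_n.
$$
For small $\eta$, the left side of the preceding inequality is thus at most
$(\fz+\delta)p\ell_n\int g^2d\nu$.

Now keep only the modes $n<k\le M$ in the definition of $g$. Apply \eqref{FKlow} to
the normalized function $\psi g$ and the hard wall at level $y_n$, and use
\eqref{GS} and \eqref{psi}. As $M\to\infty$, the integrals converge by dominated
convergence, and the probabilities decrease to $\bP([Y_{>n}]_\infty\le y_n)$.
\end{proof}

\begin{theorem}\label{th:second}
Assume \eqref{Weyl}, $3r\mm>\dd$, and $\dd/4-r\mm/2<\gamma\le\dd$. Let $\eps\to0$
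and $p=p(\eps)$. Then
\begin{equation}\label{second}
\frac1T\ln\frac{\sP_2(\eps)}{\sP_\infty(\eps)}
\sim-\frac{\ln\sP_\infty(\eps)}{T}-I(\eps)\sim
\begin{cases}
\displaystyle\fz\Big(p^2\sum_{k\ge1}\frac{a_k^2}{A_k}\Big)^{1/3},
&\gamma\le\dd/3,\\[8pt]
\mathfrak{D}\sqrt p,&\gamma>\dd/3.
\end{cases}
\end{equation}
In the second case, the limit
$$
\mathfrak{D}=\lim_{n\to\infty}\mathfrak{D}_n,\qquad
\mathfrak{D}_n=2\big(\sqrt{\Lambda_{\infty,n}}-\sqrt{\Lambda_{2,n}}\big),
$$
exists and is finite and positive.
\end{theorem}

For $\gamma<\dd/3$, a Riemann sum argument gives
$$
\sum_{k\ge1}\frac{a_k^2}{A_k}\sim\frac{\dd\,\fS^{-\dd/(2\mm)}}{4r\mm+2\gamma}\,
\frac{\Gamma(\omega)\Gamma(\frac12-\omega)}{\sqrt\pi}\,(2p)^{-\omega},\qquad
\omega=\frac{2r\mm+4\gamma-\dd}{4r\mm+2\gamma}.
$$
So, for $\gamma\notin\{\dd/3,\dd\}$, the right-hand side of \eqref{second} is
asymptotic to a constant times $\eps^{-\varpi'}$, where
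$$
\varpi'=\frac{2r\mm+\max(\gamma,\dd/3)}{2r\mm+2\gamma-\dd}.
$$

\begin{proof}
In the first case the right-hand side of \eqref{second} is $\fz p\ell$. Splitting
the sum at $k=N$, we find
\begin{equation}\label{ell}
p\ell\asymp N^{\kappa+1/3}\ \text{ if }\theta<\tfrac23,\qquad
p\ell\asymp N^{\kappa+1/3}(\ln N)^{1/3}\ \text{ if }\theta=\tfrac23.
\end{equation}
In the second case, $\sqrt p=N^{\kappa+\theta/2}$ with $\theta>2/3$. Since
$\kappa>2/3$, errors of order $N\ln N$ are negligible in both cases. By Proposition
\ref{prop:P2}, it is enough to prove the second relation in \eqref{second}.

Let $e_M(\eps)$ be $e(U)$ for the first $M$ modes and the hard wall at level
$\eps$. Take $t_0=N^{-\kappa}$ in \eqref{FKup}. The last term there is $O(N)$,
uniformly in $M$, and $t_0I(\eps)=O(N\ln N)$. Hence, whenever
$0\le\Delta=O(I(\eps))$,
\begin{equation}\label{reduce}
\liminf_{M\to\infty}e_M(\eps)\ge I(\eps)+\Delta
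\ \Longrightarrow\
\ln\sP_\infty(\eps)\le-T(I(\eps)+\Delta)+O(N\ln N).
\end{equation}

{\em Step 1: lower bound on the probability for $\gamma\le\dd/3$.} Put
$\theta_+=\max(\theta,0)\le2/3$. We have
$$
s\ge cN^{1/2-\kappa-\theta},\qquad
\sup_kv_k\le CN^{\theta_+/2-\kappa-\theta},\qquad
\ell\le CN^{1/3-\kappa-\theta}\ln N.
$$
So Lemma \ref{lm:Airy} applies with $n=0$, $y_0=\eps$, and any $\delta>0$. Since
$\ln(s/\ell)=O(\ln N)$, it gives
$\ln\sP_\infty(\eps)\ge-T(I(\eps)+(\fz+o(1))p\ell)$.

{\em Step 2: upper bound for $\gamma\le\dd/3$.} Let $f=\psi g$ be admissible, so
that $g$ is supported in $\{Y_M<\eps\}$ and $\int g^2d\nu=1$. By \eqref{GS},
$\cE(f)=E_M(p)-p\eps+\mathcal{J}(g)$, where
$$
\mathcal{J}(g)=\frac12\int|\nabla g|^2d\nu+p\int(\eps-Y_M)g^2d\nu .
$$
In view of \eqref{reduce}, we need to prove $\mathcal{J}(g)\ge(\fz-o(1))p\ell$,
uniformly in $g$ and in large $M$.

Fix $\delta\in(0,1/2)$. Because $2\theta+\kappa>1$, there is a constant $K\ge1$ such
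that, with $n=\lfloor KN\rfloor$ and $\eps$ small,
$$
\bar\sigma^2:=2\sum_{k\le n}\frac{a_k^2}{A_k}\ge(1-\delta)^3\sigma^2.
$$
Let $M\ge n$, and put
$$
V=\nabla Y_n,\quad Q=|V|^2=4\sum_{k\le n}a_k^2x_k^2,\quad
a_*=\max_{k\le n}a_k,\quad A_*=\max_{k\le n}A_k.
$$
We have $A_*\asymp N^{\kappa+\theta_+/2}$, $a_*\le A_*^2/(2p)$, and
$p^2\bar\sigma^2\asymp(p\ell)^3$. So \eqref{ell} implies
\begin{equation}\label{small}
A_*=o(p\ell),\qquad\frac{a_*^2}{\bar\sigma^2}=o(p\ell),\qquad
p\ell=o\Big(\frac{p\bar\sigma^2}{a_*}\Big).
\end{equation}

Choose a smooth partition $\chi_-^2+\chi_0^2+\chi_+^2=1$ of the real line, with supports in
$(-\infty,1-\delta/2]$, $[1-\delta,1+\delta]$, and $[1+\delta/2,\infty)$,
respectively. Put $g_i=\chi_i(Q/\bar\sigma^2)g$. Since
$|\nabla Q|^2\le16a_*^2Q$, formula \eqref{IMS} for the measure $\nu$ gives
\begin{equation}\label{split}
\mathcal{J}(g)\ge\mathcal{J}(g_-)+\mathcal{J}(g_0)+\mathcal{J}(g_+)
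-C_\delta a_*^2/\bar\sigma^2.
\end{equation}

To estimate $g_\pm$, put $t=\mp\delta p/(16a_*)$. Apply \eqref{GS} with $(A_k,\nu)$
in place of $(b_k,\mu)$, taking $c_k=4ta_k^2$ for $k\le n$ and $c_k=0$ otherwise.
Here $|2c_k/A_k^2|\le\delta/4$. From $\sqrt{1+x}\ge1+x/2-x^2/2$ we get
$$
\frac12\sum_k\Big(\sqrt{A_k^2+2c_k}-A_k\Big)\ge t\bar\sigma^2
-\frac\delta4|t|\bar\sigma^2.
$$
On the support of $g_\pm$ we have
$t(\bar\sigma^2-Q)\ge\frac\delta2|t|\bar\sigma^2$. Therefore
\begin{equation}\label{gpm}
\mathcal{J}(g_\pm)\ge\frac12\int|\nabla g_\pm|^2d\nu
\ge\frac{\delta^2p\bar\sigma^2}{64a_*}\int g_\pm^2d\nu .
\end{equation}

To estimate $g_0$, let $X$ be a vector field that is smooth near its support.
Expanding $\int|\nabla g_0-g_0X|^2d\nu\ge0$ gives the usual Hardy-type inequality
\begin{equation}\label{Hardy}
\int|\nabla g_0|^2d\nu\ge-\int(\operatorname{div}_\nu X+|X|^2)g_0^2\,d\nu,
\end{equation}
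where $\operatorname{div}_\nu X=\sum_k(\partial_kX_k-2A_kx_kX_k)$. Define
\begin{gather*}
R=\tfrac12\operatorname{div}_\nu V=\sum_{k\le n}a_k(1-2A_kx_k^2),\qquad
\bar\ell=\Big(\frac{(1+\delta)\bar\sigma^2}{2p}\Big)^{1/3}\ge(1-\delta)\ell,\\
\phi(y)=\mathrm{Ai}\big((\eps-y)/\bar\ell-\fz\big),\qquad
X=\Big(\frac{\phi'}{\phi}(Y_M)-\frac RQ\Big)V.
\end{gather*}
Note that $\phi(y)>0$ for $y<\eps$. Because $V\cdot\nabla Y_M=Q$, the terms
containing $R\phi'/\phi$ cancel, and
\begin{equation}\label{Riccati}
-(\operatorname{div}_\nu X+|X|^2)=-\frac{\phi''}{\phi}(Y_M)\,Q
+V\cdot\nabla\frac RQ+\frac{R^2}{Q}.
\end{equation}
Direct computation gives
$$
V\cdot\nabla R=-8\sum_{k\le n}a_k^2A_kx_k^2\ge-2A_*Q,\qquad
0\le V\cdot\nabla Q=16\sum_{k\le n}a_k^3x_k^2\le4a_*Q.
$$
So the last two terms in \eqref{Riccati} add up to at least
$$
-2A_*+\frac{R^2-4a_*|R|}{Q}\ge-2A_*-\frac{4a_*^2}{Q}.
$$
On the support of $g_0$ we have
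$\frac{1-\delta}{1+\delta}\,2p\bar\ell^3\le Q\le2p\bar\ell^3$ and $Y_M<\eps$. There, by the
Airy equation,
$$
-\frac Q2\,\frac{\phi''}{\phi}(Y_M)+p(\eps-Y_M)
=\frac{\fz Q}{2\bar\ell^2}+\Big(p-\frac{Q}{2\bar\ell^3}\Big)(\eps-Y_M)
\ge\frac{1-\delta}{1+\delta}\,\fz p\bar\ell .
$$
Combining this with \eqref{Hardy} and \eqref{Riccati},
\begin{equation}\label{g0}
\mathcal{J}(g_0)\ge\Big(\frac{(1-\delta)^2}{1+\delta}\,\fz p\ell-A_*
-\frac{4a_*^2}{\bar\sigma^2}\Big)\int g_0^2d\nu .
\end{equation}
By \eqref{small}, \eqref{split}, \eqref{gpm}, and \eqref{g0},
$\mathcal{J}(g)\ge\big(\frac{(1-\delta)^2}{1+\delta}\fz-o(1)\big)p\ell$. Since
$\delta$ is arbitrary, the case $\gamma\le\dd/3$ is proved.

{\em Step 3: upper bound for $\gamma>\dd/3$.} Fix $n$, and put
$B_n=\frac12\sum_{k\le n}b_k$. Then
\begin{equation}\label{En}
2\sqrt{p\Lambda_{2,n}}-B_n\le E_n(p)\le2\sqrt{p\Lambda_{2,n}}.
\end{equation}
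Let $f$ be admissible in dimension $M>n$, and freeze $x_{n+1},\ldots,x_M$. As a
function of the first $n$ variables, $f$ is supported in $\{Y_n<z\}$, where
$z=\eps-(Y_M-Y_n)$. If $z>0$, then by \eqref{flat} its Rayleigh quotient in these variables is at
least
$$
\Lambda_{\infty,n}/z-B_n\ge2\sqrt{p\Lambda_{\infty,n}}-p\eps+p(Y_M-Y_n)-B_n.
$$
Integrate over the frozen variables, and apply \eqref{GS} in those variables. This gives
$$
e_M(\eps)\ge2\sqrt{p\Lambda_{\infty,n}}-p\eps-B_n+E_M(p)-E_n(p).
$$
By \eqref{En} and \eqref{reduce},
\begin{equation}\label{Dup}
\ln\sP_\infty(\eps)\le-T\big(I(\eps)+(\mathfrak{D}_n-o(1))\sqrt p\big).
\end{equation}

{\em Step 4: lower bound for $\gamma>\dd/3$.} Fix $n$, and put
$z=\sqrt{\Lambda_{\infty,n}/p}$. By \eqref{orders}, $z=o(\eps)$. Define $p'$ by
$E'(p')-E_n'(p')=\eps-z$. Since $E_n'=o(E')$ at infinity and $E'$ is regularly
varying with nonzero index, $p'\sim p$. At the parameter $p'$, for all sufficiently small
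$\eps$,
$$
\sup_{k>n}v_k\le\frac{Cn^{-\theta/2}}{\sqrt p},\qquad
s_n\ge\frac{cn^{1/2-\theta/2}}{\sqrt p},\qquad
\ell_n\le\frac{Cn^{1/3-\theta/2}}{\sqrt p},
$$
with $c,C$ independent of $n$. The upper bounds use $A_k\ge\sqrt{2p'a_k}$ and
$\theta>2/3$. The lower bound uses the modes $n<k\le2n$.

For large $n$, Lemma \ref{lm:Airy} therefore applies at $p'$, with $\delta=1$ and
$y_n=\eps-z$. Also $\ln(s_n/\ell_n)=O(\ln N)$. Using $E(p')-p'\eps\le I(\eps)$ and
\eqref{En}, we obtain
\begin{multline*}
-\frac1T\ln\bP([Y_{>n}]_\infty\le\eps-z)\\
\le I(\eps)+\Big(\sqrt{\Lambda_{\infty,n}}-2\sqrt{\Lambda_{2,n}}
+Cn^{1/3-\theta/2}+o(1)\Big)\sqrt p .
\end{multline*}
By Proposition \ref{prop:fd},
$\ln\bP([Y_n]_\infty\le z)\sim-T\sqrt{p\Lambda_{\infty,n}}$. By independence,
\begin{equation}\label{Dlow}
\ln\sP_\infty(\eps)\ge-T\big(I(\eps)+(\mathfrak{D}_n+Cn^{1/3-\theta/2}+o(1))\sqrt p\big).
\end{equation}
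Comparing \eqref{Dup} and \eqref{Dlow} shows that
$\sup_j\mathfrak{D}_j\le\mathfrak{D}_n+Cn^{1/3-\theta/2}$ for all large $n$. Hence
$\mathfrak{D}_n$ converges to $\mathfrak{D}=\sup_j\mathfrak{D}_j<\infty$, and
\eqref{second} follows. Finally,
$\mathfrak{D}\ge\mathfrak{D}_1=(\pi-1)\sqrt{a_1/2}>0$.
\end{proof}

\subsection{The heat equation on an interval}

Consider $u_t=u_{xx}+\dot W$ on $[0,\pi]$, with zero boundary and initial
conditions, and take $\gamma=0$. Then $\dd=r=\mm=\fS=1$, $\lambda_k=k^2$, and
$\tau=3/4$. The value $Z(z)$ is the Riemann zeta function at $2z$. With
$y=(2p)^{1/4}$, the residues at $3/4$, $1/2$, $1/4$, and $0$ give
$$
\Psi(p)=-\frac{TC_0}{2}y^3+\frac T4y^2+C_1y-\frac{\ln2}{4},
$$
where
$$
C_0=\frac{\Gamma(1/4)^2}{6\sqrt\pi}\approx1.236,\qquad
C_1=\frac{\pi}{2\sqrt2}-\frac{\Gamma(3/4)^2}{\sqrt\pi}\approx0.264.
$$
The minimum of $T\eps y^4/2+\Psi$ is attained at
$y=3C_0/(4\eps)-1/(3C_0)+O(\eps)$. Theorem \ref{th:exact} becomes
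\begin{multline*}
\bP\left(\frac1T\int_0^T\!\!\int_0^\pi u^2\,dx\,dt\le\eps\right)
\sim\frac{2^{19/4}\,\eps^{3/2}}{9C_0^2\sqrt{\pi T}}\\
\times\exp\left(-\frac{27C_0^4T}{512\,\eps^3}+\frac{9C_0^2T}{64\,\eps^2}
+\frac{12C_0C_1-T}{16\,\eps}-\frac{T}{108C_0^2}-\frac{C_1}{3C_0}\right).
\end{multline*}
The leading coefficient agrees with the general formula of \cite{Lot}; the example
in the arXiv version prints $81$ in place of $27$. Since
$\sum_ka_k^2/A_k=2\eps$ and $p(\eps)\sim\frac12(3C_0/(4\eps))^4$, Theorem
\ref{th:second} now gives \eqref{example}.

\section{Further Directions}

\subsection{Nonlinear drift}
Consider the equation
\begin{equation}\label{NL}
\dot{\tilde u}(t)+\oA^r\tilde u(t)=\mathcal{B}(t,\tilde u)+\dot W(t),\quad
\tilde u(0)=0.
\end{equation}
Here $\mathcal{B}$ is a progressively measurable function of the path, with values in
$L_2(G)$ and norm bounded by a constant $M$. By Girsanov's theorem, \eqref{NL} has a
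weak solution that is unique in law. In general it is not Gaussian, and its modes are not
independent.

\begin{corollary}\label{cor:drift}
Under their respective assumptions, Theorems \ref{th:first} and \ref{th:second} hold
for $\tilde u$, with the same constants. In particular, \eqref{example} holds for
$u_t=u_{xx}+g(u)+\dot W$ with bounded measurable $g$.
\end{corollary}

\begin{proof}
Let $P$ and $\tilde P$ be the laws of $u$ and $\tilde u$. For $\alpha>1$, the
density of either law with respect to the other has $\alpha$th moment at most
$\exp(\alpha(\alpha-1)M^2T/2)$. By H\"older's inequality, for every event $D$,
$$
\ln\tilde P(D)\le(1-1/\alpha)\ln P(D)+(\alpha-1)M^2T/2,
$$
and the same holds with $P$ and $\tilde P$ exchanged. Optimizing over $\alpha$ gives
$$
\Big|\sqrt{-\ln\tilde P(D)}-\sqrt{-\ln P(D)}\Big|\le M\sqrt{T/2}.
$$
So the drift changes $\ln\sP_q(\eps)$ by $O(\sqrt{I(\eps)})$, which is negligible in
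Theorem \ref{th:first}. In Theorem \ref{th:second} this change is
$O(N^{(1+\kappa)/2}\ln N)=o(N^{\kappa+1/3})$, and is again negligible.
\end{proof}

\subsection{Cases not covered}
We do not determine the second term of $\ln\sP_\infty$ when $\gamma>\dd$, when
$3r\mm\le\dd$, or when $\gamma\le\dd/4-r\mm/2$. If $3r\mm\le\dd$, the $O(N)$ errors
in our estimates can be as large as the Airy term. If $\gamma\le\dd/4-r\mm/2$, then
$\sigma^2=\infty$, and a different boundary layer problem is needed. We also do not
obtain asymptotics up to a factor $1+o(1)$ for any $q\ne2$.

\section{Summary}

For equation \eqref{PE} under \eqref{Weyl}, the exponent $\gamma=\dd$ separates two
kinds of behavior. When $\gamma>\dd$, the small ball constant is a limit of
finite-dimensional constants, and it distinguishes between all the exponents $q$.
When $\gamma\le\dd$, the number of relevant modes grows as the ball shrinks, and
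every $q\in[1,\infty]$ gives the same leading term $-TI(\eps)$.

If, in addition, $3r\mm>\dd$ and $\dd/4-r\mm/2<\gamma\le\dd$, the uniform norm is
distinguished from the mean square by a term of lower order. For $\gamma>\dd/3$ this
term is a limit of quantities defined by finitely many modes. For $\gamma\le\dd/3$ it
comes from an Airy layer at the boundary of the ball. In the mean square, the heat
trace expansion \eqref{heat} yields the exact asymptotics for every
$\gamma>\dd/2-r\mm$.

\end{document}
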